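# A Short Proof of the Characterization of General Consideration Set Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general consideration set (GCS) model, a customer draws a random subset of a finite set of products and buys the best offered product in it according to one fixed ranking. If none is offered, she buys nothing. Jagabathula, Mitrofanov and Vulcano (2024) showed that three conditions on the choice probabilities from all offer sets characterize the GCS models in which every set of at most three products has positive probability. They also showed that the parameters are then unique. Their proof uses four lemmas, two inductions and a separate calculation for transitivity.

We prove this theorem by one comparison of coefficients. When written as polynomials in the offer set, the demands for different products have no monomial in common. They therefore divide the terms of total demand among themselves, which gives both transitivity and the representation. We read the second condition with strict inequalities, as the original proof does, and show that the theorem fails with weak ones. The same expansion gives a short proof of the formula that identifies small consideration sets from small offer sets.

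*Key words:* consideration sets, consider-then-choose models, identification, multilinear polynomials.

## 1. Introduction

A firm that records sales sees what was offered and what was bought, but not what the customer considered. Consider-then-choose (CTC) models treat the considered products as an unobserved random set. Before fitting such a model, one would like to know which choice probabilities it can produce and whether they determine its parameters.

Jagabathula, Mitrofanov and Vulcano (2024), henceforth JMV, answer both questions for GCS models that give positive probability to every set of at most three products. Their Proposition 8, which we take to be their main theorem, imposes three conditions:

1. Within a pair of products, influence runs in only one direction.
2. Cannibalization persists across offer sets.
3. Certain alternating sums of no-purchase probabilities are nonnegative, and positive for small sets.

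The hard direction is sufficiency. The conditions mention no ranking, so one has to construct a relation, prove it transitive, and show that it reproduces every choice probability.

We do this by writing each choice probability as a multilinear polynomial in the variables $x_a=\mathbf 1[a\text{ is offered}]$. Every monomial in the demand for $a$ contains $x_a$. A monomial common to the demands for $a$ and $b$ would thus make each product influence the other, which the conditions forbid. Hence each term of total demand belongs to exactly one product, and that product is ranked below all the others in the term. The cubic terms are nonzero, so no three products form a cycle. Giving each term to its lowest ranked product is exactly what the GCS model does.

### 1.1. Summary of results

Results and equations of JMV are numbered as in their SSRN version.

- **The characterization.** We prove JMV's Proposition 8, including necessity and uniqueness (Proposition 2). The second condition is taken in the strict form used in their proof, and Example 1 shows that the weak form is insufficient. The only tool is the multilinear expansion of a set function, which we also prove.

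- **What is removed.** We do not need their lemma on restricted alternating sums (Lemma A3), their regularity lemma (Lemma A4), or their transitivity calculation (A12)–(A20). Their induction on offer sets and the inclusion–exclusion computation that follows it also disappear. One identity, equation (A7) below, replaces these steps.

- **Small consideration sets.** Suppose that consideration sets contain at most $k$ of the $n$ products, with $k<n$, and that the no-purchase option is ranked last. We derive the formula of JMV's Proposition 5, with the sign used in their appendix, without their binomial identity (Proposition 1).

- **Dropping positivity.** The same comparison of coefficients gives characterizations by acyclicity and by asymmetry, which are due in substance to Aguiar (2017) and Ryan (2026) (Proposition 3).

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Appendices A1 and A2 contain the complete proofs.

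## 2. Literature review

Manzini and Mariotti (2014) characterize the model in which products are considered independently. One-directional influence is among their axioms. Aguiar (2017) allows an arbitrary distribution over consideration sets. His random categorization rule is the GCS model, and his key axiom is acyclicity of a revealed preference relation. Kovach and Suleymanov (2023) study a reference-dependent version. Akchen and Mitrofanov (2023) characterize uniform choice from the consideration set by symmetric cannibalization.

Apart from JMV, the closest work is Ryan (2026), first circulated in 2019. He weakens Aguiar's acyclicity to asymmetry and obtains a representation in which preferences need to be linear only within each consideration set. The insight that asymmetry suffices on products considered together is therefore his. JMV's theorem can be deduced from a result of this kind, but citing it would leave the main work in the citation. We instead prove both by the same argument. Our step-by-step comparison is with JMV's proof. For Aguiar and Ryan we rely on descriptions of their results and have not examined their proofs.

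The algebra we use is classical. It is Möbius inversion on subsets (Rota 1964), in the polynomial form of Owen (1972). In cooperative game theory the coefficients are called Harsanyi dividends, and a marginal vector is known to give each dividend to the last member of its coalition (Derks et al. 2000; see also Dehez 2015). Equation (A4) is that fact for total demand. From JMV we keep the formula for the consideration set distribution and the two-product identity (A5). Our contribution is the proof by disjoint monomials. We do not claim the characterizations themselves as new.

## 3. Model and technical results

### 3.1. Model description

Let $N$ be a set of $n$ products, and let $0$ denote the no-purchase option. *Choice data* assign to every offer set $S\subseteq N$ a probability distribution $(P_a(S))_{a\in S\cup\{0\}}$. We put $P_a(S)=0$ for $a\in N\setminus S$. Thus $P_0(\emptyset)=1$ and

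$$
\sum_{a\in N}P_a(S)=1-P_0(S). \tag{1}
$$

A *GCS model* consists of a strict linear order $\succ$ on $N$ and a probability distribution $\lambda$ on $2^N$. Let $R$ be a random set with law $\lambda$. The model *generates* the data if, for all $S\subseteq N$ and $a\in N$,

$$
P_0(S)=\Pr(R\cap S=\emptyset),\qquad
P_a(S)=\Pr(a\text{ is the best element of }R\cap S). \tag{2}
$$

As in JMV, the no-purchase option is ranked last.

Two quantities are computed from the data. For $C\subseteq N$, let

$$
m(C)=\sum_{X\subseteq C}(-1)^{|C|-|X|}P_0(N\setminus X).
$$

For distinct $a,b\in S$, the demand that $b$ takes from $a$ is

$$
d_{ba}(S)=P_a(S\setminus\{b\})-P_a(S).
$$

### 3.2. Identification of the consideration set distribution

The first equation in (2) holds in every CTC model that ranks the no-purchase option last, even when the ranking is random and correlated with $R$. That equation alone identifies $\lambda$.

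**Proposition 1** (JMV, Propositions 4 and 5). *Suppose that $P_0(S)=\Pr(R\cap S=\emptyset)$ for all $S$, where $R$ has law $\lambda$. Then $\lambda=m$. If $|R|\le k$ almost surely, then*

$$
\lambda(C)=\sum_{X\subseteq N}P_0(X)\sum_{\substack{X\cup C\subseteq Y\subseteq N\\ |Y|\le k}}(-1)^{|Y|-|X\triangle C|}. \tag{3}
$$

*If in addition $k<n$, then*

$$
\lambda(C)=\sum_{X\subseteq N}\ \sum_{X\cup C\subseteq Y\subseteq N}(-1)^{1+|Y|-|X\triangle C|}\,\mathbf 1\big[|X\cup C|\le k<|Y|\big]\,P_0(X). \tag{4}
$$

Both formulas use only offer sets of size at most $k$. Formula (4) is the one established in JMV's appendix. The statement in their main text omits the $1$ in the exponent and allows $k=n$, where the right side vanishes. Formula (3) covers that case too.

### 3.3. Characterization of the GCS model

We now state the main theorem.

**Proposition 2** (JMV, Proposition 8). *Choice data are generated by a GCS model with $\lambda(C)>0$ for all $|C|\le3$ if and only if the following conditions hold.*

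*Condition 1. For all $S$ and distinct $a,b\in S$: if $d_{ba}(S)\ne0$, then $d_{ab}(S)=0$.*

*Condition 2. For all $S,S'$ and distinct $a,b\in S\cap S'$: if $d_{ba}(S)>0$, then $d_{ba}(S')>0$.*

*Condition 3. For all $C\subseteq N$: $m(C)\ge0$, with strict inequality when $|C|\le3$.*

*In that case, exactly one GCS model generates the data.*

The proof is in Appendix A2 and does not use our other propositions.

In the text of JMV available to us, Condition 2 is displayed with $\ge$ in place of $>$. Their proof uses the persistence of both strict inequality and equality. This reading is covered by our proof: we show that the whole sign of $d_{ba}(S)$ is necessarily independent of $S$, while for sufficiency we assume only the strict form. With weak inequalities alone, the statement is false.

**Example 1.** Let $N=\{a,b,c\}$ and $P_0(S)=2^{-|S|}$. Give the $i$th offered product probability $2^{-i}$, listing products in the order $a,b,c$ when $S\neq N$ and in the order $a,c,b$ when $S=N$. Then $m\equiv1/8$, and the only nonzero influences are

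$$
d_{ab}(\{a,b\})=d_{ac}(\{a,c\})=d_{bc}(\{b,c\})=\tfrac14,\qquad d_{ab}(N)=\tfrac38,\qquad d_{cb}(N)=\tfrac18 .
$$

Conditions 1 and 3 hold, as does the weak form of Condition 2. But $b$ and $c$ each take demand from the other, which is impossible under a single ranking.

### 3.4. Characterizations without positivity

For distinct products, write $b\rhd a$ if $d_{ba}(S)\ne0$ for some $S$. Call an asymmetric relation on $N$ a *local ranking* for $\lambda$ if it linearly orders every $C$ with $\lambda(C)>0$. The equations in (2) remain meaningful for a local ranking.

**Proposition 3** (after Ryan 2026 and Aguiar 2017).

*(a) Choice data satisfy (2) for some distribution and some local ranking for it if and only if $m\ge0$ and $\rhd$ is asymmetric.*

*(b) Choice data are generated by a GCS model if and only if $m\ge0$ and $\rhd$ is acyclic.*

The proof, also in Appendix A2, reuses the comparison of coefficients from Proposition 2.

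## 4. Conclusion

The proof shows what each hypothesis of Proposition 2 does. Nonnegativity of $m$ supplies the random consideration set. Conditions 1 and 2, with positivity on pairs, orient every pair and keep different demands from sharing a monomial. Positivity on triples excludes cycles. The purchase probabilities are then forced, because they must add up to total demand.

## A1. Preliminaries on multilinear expansions

Regard $x_a=\mathbf 1[a\in S]$ and $x^T=\prod_{a\in T}x_a=\mathbf 1[T\subseteq S]$ as functions of $S$.

**Lemma A1.** *Every $f:2^N\to\mathbb R$ has a unique expansion $f=\sum_{T\subseteq N}\hat f(T)x^T$, with*

$$
\hat f(T)=\sum_{X\subseteq T}(-1)^{|T|-|X|}f(X). \tag{A1}
$$

*If $f(S\setminus\{b\})=f(S)$ for all $S$, then $\hat f(T)=0$ whenever $b\in T$.*

*Proof.* Multiplying out $f=\sum_X f(X)\,x^X\prod_{c\notin X}(1-x_c)$ gives (A1). The $2^n$ monomials thus span a space of dimension $2^n$, so the expansion is unique. For the last claim, the terms of (A1) indexed by $X$ and $X\cup\{b\}$ cancel for each $X\subseteq T\setminus\{b\}$. $\square$

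Applied to $X\mapsto P_0(N\setminus X)$, the lemma says that for any real function $\lambda$ on $2^N$,

$$
P_0(S)=\sum_{C\subseteq N\setminus S}\lambda(C)\ \text{ for all }S
\quad\Longleftrightarrow\quad \lambda=m. \tag{A2}
$$

Next we expand the probabilities in (2). For a random set $R$, put $q(T)=\Pr(T\subseteq R)$. Then

$$
\Pr(R\cap S=\emptyset)=\mathbb E\prod_{b\in R}(1-x_b)=\sum_T(-1)^{|T|}q(T)\,x^T. \tag{A3}
$$

For an asymmetric relation $\succ$, say that $a$ is *last in* $T$ if $a\in T$ and $b\succ a$ for every other $b\in T$. A set has at most one last element. If $\succ$ linearly orders $R$ almost surely, then

$$
\begin{aligned}
\Pr(a\text{ is best in }R\cap S)
&=\mathbb E\Big[\mathbf 1[a\in R]\,x_a\prod_{b\in R:\ b\succ a}(1-x_b)\Big]\\
&=\sum_{T:\ a\text{ last in }T}(-1)^{|T|+1}q(T)\,x^T .
\end{aligned} \tag{A4}
$$

## A2. Proofs of the propositions

**Proof of Proposition 1.** The first claim is (A2). If $|R|\le k$ almost surely, then (A3) and (A1) give

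$$
q(Y)=\sum_{X\subseteq Y}(-1)^{|X|}P_0(X),\qquad\text{with } q(Y)=0\text{ for }|Y|>k.
$$

Multiplying out $\mathbf 1[R=C]=\mathbf 1[C\subseteq R]\prod_{b\notin C}(1-\mathbf 1[b\in R])$ and taking expectations gives

$$
\lambda(C)=\sum_{Y\supseteq C,\ |Y|\le k}(-1)^{|Y|-|C|}q(Y).
$$

Substituting for $q(Y)$ yields (3), because $|X|+|C|$ and $|X\triangle C|$ have the same parity.

Now let $k<n$. Only sets $X$ with $|X\cup C|\le k$ contribute to (3) or (4). For these, $X\cup C\ne N$, so $\sum_{X\cup C\subseteq Y\subseteq N}(-1)^{|Y|}=0$. The sum over $|Y|\le k$ is therefore minus the sum over $|Y|>k$, which turns (3) into (4). $\square$

**Proof of Proposition 2.**

*Necessity and uniqueness.* Suppose that $(\succ,\lambda)$ generates the data and that $\lambda(C)>0$ for $|C|\le 3$. By (A2), $\lambda=m$, which gives Condition 3.

By (2), $d_{ba}(S)$ is the probability that $b$ is best and $a$ is second best in $R\cap S$. This is zero if $a\succ b$, and it is at least $\lambda(\{a,b\})>0$ if $b\succ a$. Conditions 1 and 2 follow. Any other GCS model generating the data also has distribution $m$ by (A2), so the same signs determine its ranking.

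*Sufficiency.* By Condition 3 and (A2) at $S=\emptyset$, the function $m$ is a probability distribution. Let $R$ have law $m$. Then $P_0(S)=\Pr(R\cap S=\emptyset)$ by (A2), and $q(T)\ge m(T)>0$ for $|T|\le3$.

*Step 1: orient the pairs.* For distinct $a,b$, define $a\succ b$ to mean $d_{ab}(\{a,b\})>0$. By (1),

$$
\begin{aligned}
d_{ab}(\{a,b\})+d_{ba}(\{a,b\})
&=\Pr(a\in R)+\Pr(b\in R)-\Pr(a\in R\text{ or }b\in R)\\
&=q(\{a,b\})>0.
\end{aligned} \tag{A5}
$$

So $a\succ b$ or $b\succ a$. If $a\succ b$, then for every $S\supseteq\{a,b\}$, Condition 2 gives $d_{ab}(S)>0$ and Condition 1 gives $d_{ba}(S)=0$. Thus exactly one of $a\succ b$ and $b\succ a$ holds, and

$$
a\succ b\quad\Longrightarrow\quad P_a(S\setminus\{b\})=P_a(S)\ \text{ for all }S\subseteq N. \tag{A6}
$$

The equality is trivial when $S$ omits $a$ or $b$.

*Step 2: compare coefficients.* We have $\hat P_a(T)=0$ unless $a$ is last in $T$. Indeed, if $a\notin T$, every term of (A1) vanishes. If $a\succ b$ for some $b\in T$, then (A6) and Lemma A1 apply.

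For $T\neq\emptyset$, comparing the coefficients of $x^T$ in (1) and using (A3) gives

$$
\sum_{a\in N}\hat P_a(T)=(-1)^{|T|+1}q(T), \tag{A7}
$$

and only a last element of $T$ can contribute on the left.

When $|T|=3$, the right side is nonzero, so $T$ has a last element and is not a cycle. Since every pair is oriented, $\succ$ is transitive, and hence a strict linear order.

Finally, (A7) shows that $\hat P_a(T)=(-1)^{|T|+1}q(T)$ when $a$ is last in $T$, and all other coefficients of $P_a$ are zero. These are the coefficients in (A4). Therefore $(\succ,m)$ generates the data. $\square$

**Proof of Proposition 3.**

*Necessity.* Suppose that (2) holds for a local ranking $\succ$. Then $m=\lambda\ge0$ by (A2). As before, $d_{ba}(S)$ is the probability that $b$ is best and $a$ is second best in $R\cap S$, so $b\rhd a$ implies $b\succ a$. Thus $\rhd$ is asymmetric, and it is acyclic if $\succ$ is a linear order.

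*Sufficiency.* As above, let $R$ have law $m$, so that $P_0(S)=\Pr(R\cap S=\emptyset)$ and (A7) holds. Define last elements using $\rhd$. By Lemma A1 and the definition of $\rhd$, we again have $\hat P_a(T)=0$ unless $a$ is last in $T$.

If $m(C)>0$, every nonempty $T\subseteq C$ has $q(T)>0$, and so has a last element by (A7). Applying this to pairs and triples shows that $\rhd$ linearly orders $C$. Hence $\rhd$ is a local ranking, and (A7) identifies the coefficients of $P_a$ with those in (A4). This proves (a).

For (b), an acyclic relation is asymmetric, so (a) applies. Extend $\rhd$ to a linear order on the finite set $N$. The extension agrees with $\rhd$ on every set of positive probability, so it generates the same data. $\square$
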